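# A non-contractive convergence criterion for the inexact modified Newton-type iteration, with sharp thresholds for symmetric classes of generalized absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Chen and Han proved that the inexact modified Newton-type (IMN) iteration for $Ax-B|x|=b$ converges linearly under a norm condition. That condition forces unique solvability and keeps the tolerance $\theta$ below the reciprocal of a condition number. We replace it, for the same algorithm, by a strictly weaker linear matrix inequality. Under this inequality every IMN sequence either converges R-linearly to a solution or tends to infinity, and the inexact method is globally convergent if and only if the exact one is. Explicit spectral conditions follow in three cases.

- For symmetric $A$, a symmetric shift and diagonal $B$, we find the worst-case tolerance threshold. Below it, global convergence is equivalent to a possibly nonconvex potential being bounded below. The equation may have exponentially many isolated solutions.
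- For symmetric $A$ with $\lambda_{\min}(A)>\|B\|$, arbitrary $B$ and a nonnegative scalar shift, we also find the worst-case threshold. Neither threshold involves $\lambda_{\max}(A)$.
- For symmetric, possibly indefinite, linear complementarity problems, we find the worst-case threshold on the scalar shift above which all bounded sequences converge for small $\theta$.

**2000 Mathematics Subject Classification.** 65F10, 65H10, 90C30, 90C33

**Keywords.** Generalized absolute value equations; Inexact modified Newton-type method; Linear convergence; Multiple solutions; Sharp tolerance.

## 1 Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, we consider the generalized absolute value equations (GAVE)
$$F(x):=Ax-B|x|-b=0. \tag{1.1}$$
The choice $B=I$ gives the absolute value equations (AVE). If $A=M+I$ and $B=M-I$, a solution $x$ yields the solution $z=|x|-x$ of the linear complementarity problem (LCP)
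$$z\ge0,\qquad Mz+b\ge0,\qquad z^\top(Mz+b)=0. \tag{1.2}$$
Both the solvability theory and the numerical methods are surveyed in [3].

The modified Newton-type (MN) method of Wang, Cao and Chen [11] solves one linear system with a fixed matrix $A+\Omega$ at each step. Yu, Chen and Han [14] allowed a relative residual $\theta$ in this system and obtained the IMN method. Matrix splitting versions of the two methods appear in [16] and [15], and Li and Chen [6] weakened the convergence condition for the exact method. All these analyses rest on a contraction, so they cover only uniquely solvable equations. For AVE, other methods are known to converge without uniqueness under monotonicity assumptions: $\|A^{-1}\|\le1$ in [1], and $A+A^\top\succeq2I$ in [12].

Our main result, Theorem 3.1, assumes neither contractivity nor monotonicity. Its hypothesis follows from that of [14, Theorem 3.1] and, when $\theta=0$, from that of [6, Corollary 3.2]. Theorems 3.2–3.4 show that it gives the exact worst-case thresholds on three classes of problems.

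For example, let $A$ be symmetric with extreme eigenvalues $\mu\le\mu_{\max}$, let $\|B\|=1$, and let $\Omega=\omega I$ with $\omega\ge1$ and $p=\mu+\omega>0$. The admissible tolerances are as follows.

| Result | Further assumptions | Tolerance |
|---|---|---|
| [14, Theorem 3.3] | $\mu>1$ | $\theta<\dfrac{\mu-1}{2\omega+\mu_{\max}+1}$ |
| Theorem 3.3 | $\mu>1$ | $\theta^2<\dfrac{\omega(\mu^2-1)}{\mu(\mu\omega+1)}$ |
| Theorem 3.2 | $B$ diagonal, potential (3.9) bounded below | $\dfrac{1+\theta^2}{1-\theta^2}<\omega\big(p+\sqrt{p^2+1}\big)$ |

As $\omega\to\infty$, the first bound on $\theta$ tends to $0$, the second to $\sqrt{1-\mu^{-2}}$ and the third to $1$. The last two cannot be enlarged on their classes.

Several tools come from earlier work. The potential of a symmetric AVE was used by Noor et al. [8]. Adding an integral of the nonlinearity to a quadratic Lyapunov function is classical for control systems with many equilibria [13], and matrix inequalities were applied to optimization algorithms in [5]. The estimate in Lemma 3.1 is an instance of the smooth interpolation inequality in [10]. Lemma 3.2 follows the error bound argument that Luo and Tseng [7] developed for splitting methods on nonconvex quadratic programs. Our contributions are the criterion for the IMN method and the thresholds with their matching counterexamples.

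Section 2 recalls the method. Section 3 contains the criterion and the thresholds, Section 4 evaluates them on two examples, and Section 5 concludes.

**Notations.** Norms are Euclidean or spectral, and $|\cdot|$ acts entrywise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semi-definite. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. We write $t_+=\max\{t,0\}$. Convergence $x^k\to x^*$ is R-linear if the root factor $\limsup_k\|x^k-x^*\|^{1/k}$ is below one.

## 2 Inexact modified Newton-type iteration method

Throughout, $\Omega\in\mathbb R^{n\times n}$ is such that $P:=A+\Omega$ is invertible, $\theta\in[0,1)$, and $\varepsilon:=1-\theta^2$.

**Algorithm 2.1** ([14]). *(The IMN iteration method)* Choose $x^0\in\mathbb R^n$. For $k=0,1,2,\dots$, take any $x^{k+1}$ with
$$\|Px^{k+1}-(\Omega x^k+B|x^k|+b)\|=\|P(x^{k+1}-x^k)+F(x^k)\|\le\theta\|F(x^k)\|. \tag{2.1}$$

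We call any such sequence an *IMN sequence*. The case $\theta=0$ is the MN method. We do not require $\Omega$ to be positive semi-definite, so the splitting methods of [15, 16] are included. The result to be improved is the following.

**Theorem 2.1** ([14, Theorem 3.1]; see also [15, Corollary 3.1]). *If GAVE (1.1) is solvable and*
$$\|P^{-1}\|\big[\theta(\|P\|+\|B\|+\|\Omega\|)+\|B\|+\|\Omega\|\big]<1, \tag{2.2}$$
*then every IMN sequence converges linearly to a solution.*

**Remark 2.1.** Put $\varrho=\|P^{-1}\|(\|\Omega\|+\|B\|)$, which is a Lipschitz constant of the MN map. Condition (2.2) reads
$$\theta<\frac{1-\varrho}{\|P\|\|P^{-1}\|+\varrho}.$$
It therefore implies $\varrho<1$ and $\theta<(1-\varrho)/(1+\varrho)$.

## 3 Convergence analysis

### 3.1 The general criterion

We measure progress by potentials that do not refer to any solution.

**Definition 3.1.** A pair $(U,W)$ of $n\times n$ matrices is *admissible* if $UA$ and $WB$ are symmetric and $\Sigma:=WA+B^\top U^\top$ is diagonal. Its *potential* is $V(x)=\widetilde V(x,|x|)$, where
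$$\widetilde V(x,y)=\tfrac12x^\top UAx-\tfrac12y^\top WBy+y^\top\big(WA-\tfrac12\Sigma\big)x-b^\top(U^\top x+W^\top y).$$

**Definition 3.2.** *Condition $\mathcal C(\theta)$* holds if there are an admissible pair $(U,W)$, a diagonal matrix $\Lambda\succeq\frac14|\Sigma|$ and numbers $\gamma\ge0$, $\delta>0$ such that, for all $g,s,v\in\mathbb R^n$,
$$\big\langle g+\tfrac12(As-Bv),\,U^\top s+W^\top v\big\rangle+s^\top\Lambda s-v^\top\Lambda v+\delta\|g\|^2\le\gamma\big(\|g+Ps\|^2-\theta^2\|g\|^2\big). \tag{3.1}$$

This is a linear matrix inequality of order $3n$ in $(U,W,\Lambda,\gamma,\delta)$, and it does not involve $b$. Clearly $\mathcal C(\theta)$ implies $\mathcal C(\theta')$ for $0\le\theta'\le\theta$.

**Lemma 3.1.** *Let $V$ be a potential, $s=x'-x$ and $v=|x'|-|x|$. Then*
$$\Big|V(x')-V(x)-\tfrac12\big\langle F(x)+F(x'),U^\top s+W^\top v\big\rangle\Big|\le\tfrac14\sum_i|\Sigma_{ii}|(s_i^2-v_i^2). \tag{3.2}$$
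*The right-hand side vanishes if $x$ and $x'$ lie in one closed orthant.*

*Proof.* Admissibility gives
$$\nabla_x\widetilde V=U(Ax-By-b)+\tfrac12\Sigma y,\qquad \nabla_y\widetilde V=W(Ax-By-b)-\tfrac12\Sigma x.$$
The increment of a quadratic function equals its gradient at the midpoint applied to the step. Hence the expression inside the absolute value in (3.2) equals
$$\tfrac12\sum_i\Sigma_{ii}\big(|x_i|x_i'-x_i|x_i'|\big).$$
If $x_ix_i'\ge0$, both $|x_i|x_i'-x_i|x_i'|$ and $s_i^2-v_i^2$ vanish. Otherwise the former has modulus $2|x_ix_i'|$ and the latter equals $4|x_ix_i'|$. ∎

**Lemma 3.2.** *A potential $V$ takes finitely many values on the solution set of (1.1). Suppose that an IMN sequence satisfies*
$$V(x^{k+1})\le V(x^k)-\delta\|F(x^k)\|^2\qquad(k\ge0) \tag{3.3}$$
*with $\delta>0$. Then either $V(x^k)\to-\infty$, or $x^k$ converges R-linearly to a solution. In the latter case the root factor is bounded by a number below one that depends only on $A,B,U,W,\delta$.*

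*Proof.* By Lemma 3.1, $V$ is constant on the solutions in each closed orthant. This proves the first claim.

On a closed orthant $O$ the map $F$ is affine, so $F(O)$ is a closed polyhedron. If $O$ contains no solution, $\|F\|$ is therefore bounded away from zero on $O$.

If $O$ contains a solution, we use Hoffman's theorem [4]: the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation, and the constant depends only on the coefficient matrices. Thus each $x\in O$ has a solution $\bar x\in O$ with $\|x-\bar x\|\le K_0\|F(x)\|$, where $K_0$ depends only on $A$ and $B$. By Lemma 3.1, whenever $\|F(x)\|$ is small enough there is a solution $\bar x$ with
$$|V(x)-V(\bar x)|\le K\|F(x)\|^2,\qquad K:=\delta+\tfrac12K_0(\|U\|+\|W\|).$$

Suppose that $V(x^k)$ decreases to a finite limit $V_\infty$. Then $F(x^k)\to0$ by (3.3), so $V(\bar x^k)\to V_\infty$. These values lie in a finite set, so $V(\bar x^k)=V_\infty$ for large $k$. For such $k$,
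$$V(x^{k+1})-V_\infty\le(1-\delta/K)\big(V(x^k)-V_\infty\big).$$
Moreover,
$$\delta\|F(x^k)\|^2\le V(x^k)-V_\infty,\qquad \|x^{k+1}-x^k\|\le2\|P^{-1}\|\|F(x^k)\|.$$
Hence $x^k$ converges to a zero of $F$ with root factor at most $\sqrt{1-\delta/K}$. ∎

We can now prove the main result. Solvability is not assumed.

**Theorem 3.1.** *Assume $\mathcal C(\theta)$, let $b\in\mathbb R^n$, and let $V$ be the associated potential.*

(a) *Every IMN sequence either converges R-linearly to a solution of GAVE (1.1) or satisfies $\|x^k\|\to\infty$. In the first case the root factor is bounded by a number below one that is independent of $b$, $x^0$ and the inner errors.*

(b) *The following are equivalent:*

1. *every IMN sequence converges R-linearly to a solution;*
2. *the exact MN method converges from every starting point;*
3. *$V$ is bounded below.*

*Proof.* In (3.1) take $g=F(x^k)$, $s=x^{k+1}-x^k$ and $v=|x^{k+1}|-|x^k|$. Then $g+As-Bv=F(x^{k+1})$, and the right-hand side of (3.1) is nonpositive by (2.1). Since $v_i^2\le s_i^2$ and $\Lambda\succeq\frac14|\Sigma|$, Lemma 3.1 gives (3.3).

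Lemma 3.2 and the continuity of $V$ now prove (a), and also show that 3 implies 1. Exact MN sequences are IMN sequences, so 1 implies 2. If 2 holds, then each $V(x^0)$ is at least the value of $V$ at some solution. There are finitely many such values, so 3 follows. ∎

The next corollary, with Remark 2.1, shows that Theorem 3.1 covers every case of Theorem 2.1. As in inexact Newton theory [2], it works with the residual.

**Corollary 3.1.** *If $\varrho<1$ and $\theta<(1-\varrho)/(1+\varrho)$, then $\mathcal C(\theta)$ holds, and every IMN sequence converges R-linearly to the unique solution.*

*Proof.* We may assume $\theta>0$. Take $(U,W)=(2A^\top,-2B^\top)$, for which $\Sigma=0$. Put
$$r=g+Ps,\qquad g'=r-\Omega s-Bv,\qquad c=(1+\theta)\|P^{-1}\|,\qquad \ell=\theta+\varrho(1+\theta)<1.$$
The inner product in (3.1) equals $\|g'\|^2-\|g\|^2$. The Cauchy–Schwarz inequality gives
$$\|g'\|^2\le\ell\Big(\frac{\|r\|^2}{\theta}+\frac{\|\Omega\|\|s\|^2+\|B\|\|v\|^2}{c}\Big),\qquad \|s\|^2\le c\|P^{-1}\|\Big(\frac{\|r\|^2}{\theta}+\|g\|^2\Big).$$
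With $\Lambda=(\ell\|B\|/c)I$ we obtain
$$\|g'\|^2+s^\top\Lambda s-v^\top\Lambda v\le\ell^2\|g\|^2+\frac{\ell(1+\varrho)}{\theta}\big(\|r\|^2-\theta^2\|g\|^2\big).$$
This is (3.1) with $\delta=1-\ell^2$. The MN map is a contraction, so Theorem 3.1(b) applies. ∎

**Remark 3.1.** The condition of [6, Corollary 3.2] is $q:=q_1+q_2<1$, where $q_1=\|P^{-1}\Omega\|$ and $q_2=\|P^{-1}B\|$. It implies $\mathcal C(0)$. To see this, take
$$(U,W)=(2A^\top P^{-\top}P^{-1},\,-2B^\top P^{-\top}P^{-1}),\qquad \Lambda=\kappa I,\qquad qq_2<\kappa<1-qq_1.$$
On the subspace $g=-Ps$, the left-hand side of (3.1) with $\delta=0$ is at most $(qq_1+\kappa-1)\|s\|^2+(qq_2-\kappa)\|v\|^2$, which is negative definite. So (3.1) holds for large $\gamma$ and small $\delta$.

### 3.2 Two auxiliary lemmas

The first lemma will supply all our counterexamples.

**Lemma 3.3.** *Let $D$ be a signature matrix and $J=A-BD$. Suppose that a bounded nonconvergent sequence $\{e^k\}$ satisfies*
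$$\|P(e^{k+1}-e^k)+Je^k\|\le\theta\|Je^k\|\qquad(k\ge0). \tag{3.4}$$
*Then for some $b$, GAVE (1.1) is solvable and has a bounded nonconvergent IMN sequence.*

*Proof.* Let $x^*=cD(1,\dots,1)^\top$ with $c>\sup_k\|e^k\|$, and let $b=Jx^*$. Then $F(x^*)=0$ and $F(x^*+e^k)=Je^k$. Take $x^k=x^*+e^k$. ∎

The second lemma derives $\mathcal C(\theta)$ from scalar inequalities.

**Lemma 3.4.** *Let $P$ and $B_0$ be commuting symmetric matrices, and let $\Omega=\omega I+B_0E$ and $B=B_0T$. Let $\kappa>0$ and $\sigma\in\mathbb R$, and assume one of the following:*

(i) *$\sigma=0$ and $\|E\|+\|T\|\le1$;*

(ii) *$|\sigma|\le2\kappa$, $E$ is symmetric, $T$ is diagonal, and $|T|-I\preceq E\preceq I-|T|$.*

*Suppose that every joint eigenvalue pair $(\lambda,\beta)$ of $(P,B_0)$ satisfies*
$$\varepsilon R>\max\big\{\lambda^2\beta^2+4\kappa(\kappa-\lambda\omega),\ (\lambda\beta+\sigma)^2\big\}, \tag{3.5}$$
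*where $R=\lambda^2\beta^2+\kappa\big((\lambda-\omega)^2-\beta^2\big)$. Then $\mathcal C(\theta)$ holds.*

*Proof. Step 1: one eigenvalue pair.* Let $a=\lambda-\omega$. For scalars $s,v$ put $d=as-\beta v$ and
$$Q(s,v)=(\lambda s-d/2)^2-\theta^2d^2/4-\kappa(s^2-v^2).$$
The matrix of this form is
$$\mathbf Q=\begin{pmatrix}\lambda\omega+\varepsilon a^2/4-\kappa&\beta(2\lambda-\varepsilon a)/4\\ \beta(2\lambda-\varepsilon a)/4&\varepsilon\beta^2/4+\kappa\end{pmatrix}.$$
Its last diagonal entry is positive, and $4\det\mathbf Q=\varepsilon R-\lambda^2\beta^2-4\kappa(\kappa-\lambda\omega)>0$. So $Q$ is positive definite. Also $Q(\beta,a)=R>0$.

Define the linear form
$$\psi(s,v)=\frac{\lambda\beta+\sigma}{R}\,(\beta,a)\,\mathbf Q\,(s,v)^\top .$$
By the Cauchy–Schwarz inequality and (3.5), $\psi^2<\varepsilon Q$ away from the origin. Define numbers $u,w$ by the identity $us+wv=2\lambda s-\varepsilon d-2\psi(s,v)$. Evaluating it at $(s,v)=(\beta,a)$ gives
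$$u\beta+wa=-2\sigma. \tag{3.6}$$
With $\bar g=g+d/2$, expansion gives
$$(g+\lambda s)^2-\theta^2g^2-\kappa(s^2-v^2)-\bar g(us+wv)=\varepsilon\bar g^2+2\bar g\psi+Q. \tag{3.7}$$
The right-hand side is positive definite, so it is at least $\delta g^2$ for some $\delta>0$.

*Step 2: the admissible pair.* Fix a common orthonormal eigenbasis of $P$ and $B_0$. Let $U_0,W_0$ be diagonal in this basis, with the entries $u,w$ of Step 1. Put $A_0=P-\omega I$, so that $A=A_0-B_0E$. By (3.6), $U_0B_0+W_0A_0=-2\sigma I$. For $U=U_0+E^\top W_0$ and $W=T^\top W_0$ we find
$$UA=U_0A_0-(U_0B_0E+E^\top U_0B_0)-E^\top W_0B_0E-2\sigma E^\top,$$
$$WB=T^\top W_0B_0T,\qquad \Sigma=-2\sigma T^\top .$$
Thus $(U,W)$ is admissible in both cases.

*Step 3: the inequality.* Let $\tilde v=Es+Tv$. Put $Z=\|T\|I$ in case (i) and $Z=|T|$ in case (ii). We claim that
$$\|\tilde v\|^2\le s^\top(I-Z)s+v^\top Zv.$$
In case (i) this follows from convexity of the square. In case (ii) it follows by adding
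$$2\tilde v^\top Es\le\tilde v^\top(I-Z)\tilde v+s^\top(I-Z)s\qquad\text{and}\qquad 2\tilde v^\top Tv\le\tilde v^\top Z\tilde v+v^\top Zv,$$
where the first inequality comes from $\pm E\preceq I-Z$ by polarization.

Hence $\Lambda=\kappa Z$ satisfies $s^\top\Lambda s-v^\top\Lambda v\le\kappa(\|s\|^2-\|\tilde v\|^2)$, and also $\Lambda\succeq\frac14|\Sigma|$. Finally,
$$As-Bv=A_0s-B_0\tilde v,\qquad U^\top s+W^\top v=U_0s+W_0\tilde v.$$
Summing (3.7) over the coordinates of $(g,s,\tilde v)$ in the eigenbasis gives (3.1) with $\gamma=1$. ∎

### 3.3 Sharp tolerances

The next two theorems use parameters $\mu\in\mathbb R$, $\omega\ge0$ and $\tau>0$ with
$$p:=\mu+\omega>0,\qquad p+\omega>\tau.$$
For $\omega<\tau$ we put
$$\theta_0=\frac{\mu+2\omega-\tau}{\mu+\tau}\in(0,1).$$
The basic case is $\Omega=\omega I$, $\mu=\lambda_{\min}(A)$ and $\tau=\|B\|$.

Dividing $A,B,\Omega,b$ by $\tau$ changes neither the IMN sequences nor the validity of $\mathcal C(\theta)$. In the proofs we therefore take $\tau=1$ and use Lemma 3.4 with $B_0=I$, $E=\Omega-\omega I$ and $T=B$. Write
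$$R(\lambda)=\lambda^2+\kappa\big((\lambda-\omega)^2-1\big),\qquad h(\lambda)=\varepsilon R(\lambda)-\lambda^2-4\kappa(\kappa-\lambda\omega).$$
Then (3.5) says that $h(\lambda)>0$ and $\varepsilon R(\lambda)>(\lambda+\sigma)^2$. If $\omega<1$ and $\kappa=\kappa_0:=\theta_0p/2$, substitution gives
$$R(p)=\tfrac12p(p^2+1-\omega^2)>0,\qquad h(p)=(\theta_0^2-\theta^2)R(p). \tag{3.8}$$

**Theorem 3.2.** *Let $A$ and $\Omega$ be symmetric and $B$ diagonal, with*
$$A+\Omega\succeq pI,\qquad \Omega-|B|\succeq(\omega-\tau)I,\qquad \Omega+|B|\preceq(\omega+\tau)I.$$
*Put $\chi=\omega\big(p+\sqrt{p^2+\tau^2}\big)/\tau^2$ and*
$$\theta_{\rm d}=\begin{cases}\sqrt{\dfrac{\chi-1}{\chi+1}}&\text{if }(2\omega-\tau)p^2\ge\tau(\tau-\omega)_+^2,\\[2mm] \theta_0&\text{otherwise.}\end{cases}$$

(a) *If $\theta<\theta_{\rm d}$, then $\mathcal C(\theta)$ holds. Moreover, all IMN sequences converge R-linearly to solutions if and only if*
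$$f(x)=\tfrac12x^\top Ax-\tfrac12x^\top B|x|-b^\top x \tag{3.9}$$
*is bounded below.*

(b) *If $\theta_{\rm d}<\theta<1$, there is a solvable problem in this class with a nonconvergent IMN sequence of period two. One can take $n\le2$, $B=\tau I$, $\Omega=\omega I$ and $\lambda_{\min}(A)=\mu$.*

*Proof.* Let $\tau=1$, so that $\chi^2=2\omega p\chi+\omega^2$. In the first case of the definition of $\theta_{\rm d}$,
$$\chi>\max\{1,\omega\},\qquad \chi^2\ge p\chi+\omega. \tag{3.10}$$
This is clear for $\omega\ge1$. For $\omega<1$, the first case requires $\omega>\frac12$ and $p\ge(1-\omega)/\sqrt{2\omega-1}$. Since $\chi$ increases with $p$, we get $\chi\ge\omega/\sqrt{2\omega-1}>1$. Hence $(2\omega-1)p\chi\ge\omega(1-\omega)$, which is the second inequality in (3.10). In the second case we always have $\omega<1$.

(a) We first show that it is enough to find $\kappa>0$ with
$$\varepsilon\kappa\ge\theta^2,\qquad 1+2\kappa\ge\omega,\qquad h(p)>0. \tag{3.11}$$
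Under (3.11), the function
$$h(\lambda)=(\varepsilon\kappa-\theta^2)\lambda^2+2(1+\theta^2)\kappa\omega\lambda+\varepsilon\kappa(\omega^2-1)-4\kappa^2$$
is nondecreasing for $\lambda>0$, so it is positive for $\lambda\ge p$. Put $\sigma=-2\kappa\omega/(1+2\kappa)$, so that $|\sigma|\le2\kappa$. We have
$$(\varepsilon+4\kappa)R(\lambda)=h(\lambda)+(1+2\kappa)^2(\lambda+\sigma)^2,$$
$$\varepsilon(1+2\kappa)^2-(\varepsilon+4\kappa)=4\kappa(\varepsilon\kappa-\theta^2)\ge0.$$
These give $\varepsilon R(\lambda)>(\lambda+\sigma)^2$ for $\lambda\ge p$, so Lemma 3.4(ii) applies.

In the first case we may increase $\theta$ until $t:=(1+\theta^2)/\varepsilon$ lies in $(\max\{1,\omega\},\chi)$. Take $\kappa=\theta^2/\varepsilon$. Then $1+2\kappa=t$ and
$$h(p)=\varepsilon\kappa(2\omega pt+\omega^2-t^2)>0,$$
so (3.11) holds.

In the second case take $\kappa=\kappa_0$. The inequality $(1-\theta_0^2)\kappa_0\ge\theta_0^2$ is equivalent to $(2\omega-1)p^2\le(1-\omega)^2$, which holds here. Together with (3.8) and $\omega<1$, it gives (3.11). This proves $\mathcal C(\theta)$.

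Next, $f$ is the potential of the admissible pair $(I,0)$. We have $\nabla f=F$, and $\frac12x^\top(A+|B|)x-f(x)$ is convex. An exact step $s=-P^{-1}F(x)$ therefore satisfies
$$f(x+s)-f(x)\le-\tfrac12s^\top(P+\Omega-|B|)s\le-\frac{p+\omega-1}{2\|P\|^2}\|F(x)\|^2.$$
By Lemma 3.2, exactly as in the proof of Theorem 3.1(b), the MN method converges from every starting point if and only if $f$ is bounded below. Theorem 3.1(b) transfers this equivalence to the IMN method.

(b) In the second case take $n=1$, $A=\mu$, $B=1$, $\Omega=\omega$, $D=-1$ and $e^k=(-1)^k$. Then (3.4) reads $\mu+2\omega-1\le\theta(\mu+1)$, which holds for $\theta\ge\theta_0$.

In the first case let $n=2$, $B=I$, $\Omega=\omega I$, $D=\operatorname{diag}(1,-1)$ and $G=\omega I+D$, so that $J=P-G$. Put $t=(1+\theta^2)/\varepsilon>\chi$. For $e^k=(-1)^k\xi$, condition (3.4) reads $\|(P+G)\xi\|\le\theta\|(P-G)\xi\|$, or equivalently
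$$\|P\xi+tG\xi\|\le\alpha:=\sqrt{t^2-1}\,\|G\xi\|. \tag{3.12}$$
By (3.10), $0<(pt+\omega)/t^2\le1$. So there is a unit vector $\xi$ with $\xi^\top D\xi=-(pt+\omega)/t^2$. For this vector,
$$\alpha_0:=p+t\,\xi^\top G\xi=\frac{\omega(t^2-1)}{t},\qquad \alpha^2-\alpha_0^2=\frac{t^2-1}{t^2}\,(t^2-2\omega pt-\omega^2)>0.$$
Put $\eta=(\alpha-p)\xi-tG\xi$. Then $\eta^\top\xi=\alpha-\alpha_0>0$, so
$$A=\mu I+\frac{\eta\eta^\top}{\eta^\top\xi}$$
has smallest eigenvalue $\mu$. Also $P\xi+tG\xi=\alpha\xi$. Thus (3.12) holds, and Lemma 3.3 applies. ∎

Since $\chi>2\omega p$ when $\tau=1$, any tolerance below one is admissible for a suitable shift.

**Corollary 3.2.** *Let $A$ be symmetric, $B=I$ and $\theta\in[0,1)$. Let $\Omega=\omega I$ with*
$$\omega\ge1,\qquad 2\omega\big(\omega+\lambda_{\min}(A)\big)\ge\frac{1+\theta^2}{1-\theta^2}.$$
*Then every bounded IMN sequence converges R-linearly to a solution. If (3.9) is bounded below, every IMN sequence does.*

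**Remark 3.2.** If $P$ is a multiple of $I$ in Theorem 3.2, the IMN method is the gradient method for $f$ with relative errors. There it is classical that any $\theta<1$ is allowed for short steps [9]. Theorem 3.2 requires no bound on the condition number of $P$.

We now allow an arbitrary $B$. The following class contains the problems covered by [14, Theorem 3.3].

**Theorem 3.3.** *Let $\mu>\tau$. Suppose that $A+\Omega$ is symmetric, $A+\Omega\succeq pI$ and $\|\Omega-\omega I\|+\|B\|\le\tau$. Put*
$$\theta_{\rm g}=\begin{cases}\sqrt{\dfrac{\omega(\mu^2-\tau^2)}{\mu(\mu\omega+\tau^2)}}&\text{if }2\mu\omega\ge\tau(\mu-\tau),\\[2mm] \theta_0&\text{otherwise.}\end{cases}$$

(a) *If $\theta<\theta_{\rm g}$, then $\mathcal C(\theta)$ holds, and every IMN sequence converges R-linearly to the unique solution.*

(b) *If $\theta_{\rm g}\le\theta<1$, there is a problem with $n\le2$, $A=\mu I$, $\Omega=\omega I$ and $\|B\|=\tau$ that has a bounded nonconvergent IMN sequence.*

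*Proof.* Let $\tau=1$.

(a) Take $\sigma=0$. It is enough to find $\kappa>0$ with $\kappa\ge p\omega$ and $h(p)>0$. Indeed, these conditions give $\varepsilon R(p)>p^2$. The ratio
$$R(\lambda)/\lambda^2=1+\kappa\big((1-\omega/\lambda)^2-\lambda^{-2}\big)$$
increases for $\lambda\ge p$. Hence $\varepsilon R(\lambda)-\lambda^2$ and $h(\lambda)$ are increasing and positive there, and Lemma 3.4(i) applies.

In the first case take $\kappa=p\omega$. Then
$$h(p)=p\big[\omega(\mu^2-1)-\theta^2\mu(\mu\omega+1)\big]>0.$$
In the second case $\omega<\frac12$ and $\theta_0>2\omega$, so $\kappa=\kappa_0$ works by (3.8). Finally, $\varrho\le(\omega+1)/p<1$. So the MN map is a contraction, and Theorem 3.1(b) applies.

(b) In the second case use the scalar example from Theorem 3.2(b).

In the first case $|\omega-1|\le\omega+1/\mu\le\omega+1$. So there is $\zeta\in\mathbb C$ with $|\zeta|=1$ and $|\omega+\zeta|=\omega+1/\mu$. Identify $\mathbb R^2$ with $\mathbb C$, let $B$ be multiplication by $\zeta$, and take $D=I$. Then $J=\mu-\zeta$. For $z=(\omega+\zeta)/|\omega+\zeta|$ we have
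$$|p(z-1)+J|=|pz-(\omega+\zeta)|=\mu-\frac1\mu,\qquad |J|^2=\frac{(\mu^2-1)(\mu\omega+1)}{\mu\omega}.$$
Thus $|p(z-1)+J|=\theta_{\rm g}|J|$. Since $\theta_{\rm g}<1$, we have $z\ne1$. Lemma 3.3 applies to $e^k=z^k$. ∎

**Remark 3.3.** Appending a decoupled linear equation to the example in (b) gives $A$ any prescribed largest eigenvalue $\mu_{\max}\ge\mu$. Knowing $\mu_{\max}$ therefore cannot improve $\theta_{\rm g}$.

### 3.4 Symmetric linear complementarity problems

In the last class, $B$ need be neither diagonal nor small.

**Theorem 3.4.** *Let $\nu,L\ge0$, and let $M$ be symmetric with $-\nu I\preceq M\preceq LI$. Take $A=M+I$, $B=M-I$ and $\Omega=\omega I$, and put*
$$\omega_*=\max\{\nu,\ \nu L-1\}.$$

(a) *If $\omega>\omega_*$, there is $\bar\theta>0$, depending only on $\nu,L,\omega$, such that $\mathcal C(\theta)$ holds for $\theta<\bar\theta$. If in addition $\phi(z)=\frac12z^\top Mz+b^\top z$ is bounded below on $z\ge0$, then for these $\theta$ every IMN sequence converges R-linearly to a solution.*

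(b) *If $0\le\omega<\omega_*$, there is a solvable problem in this class, with $n\le2$ and $P$ positive definite, on which the exact MN method has a bounded nonconvergent sequence.*

*Proof.* (a) Choose $\nu'\in(\nu,\omega)$ with $\nu'L<1+\omega$, and put
$$L'=(1+\omega)/\nu'>\max\{L,1\},\qquad j=(\omega-\nu'+L')/2>\tfrac12.$$
We use Lemma 3.4(ii) with $B_0=B$, $E=0$, $T=I$, $\sigma>0$ and $\kappa=j\sigma$. An eigenvalue $m$ of $M$ gives $\lambda=m+1+\omega>1$ and $\beta=m-1$, and
$$R=\lambda^2\beta^2+4\kappa m,\qquad \lambda\beta-2jm=(m+\nu')(m-L').$$
At $\theta=0$, condition (3.5) becomes
$$j\sigma<(1+\omega)(m+\omega),\qquad \sigma<2(m+\nu')(L'-m).$$
Both right-hand sides are positive on $[-\nu,L]$, so one small $\sigma$ works on the whole interval. By compactness, (3.5) remains true there for all $\theta$ below some $\bar\theta>0$.

It remains to bound $V$ from below. The matrices $U,W$ constructed in Lemma 3.4 are diagonal in an orthonormal eigenbasis of $M$, and $WA+BU=-2\sigma I$. Put $H=(U+W)/2$. Since $A-B=2I$, we get $U=AH+\sigma I$ and $W=-BH-\sigma I$. Definition 3.1 then gives
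$$V(x)=\sigma\phi(|x|-x)+\tfrac12F(x)^\top HF(x)-\tfrac12b^\top Hb.$$
In (3.1), let $g$ be a vector of the eigenbasis and $s=v=-g/\lambda$. This yields
$$-\frac2\lambda\Big(1-\frac1\lambda\Big)g^\top Hg+\delta\le0.$$
Since $\lambda>1$, the matrix $H$ is positive definite. So $V$ is bounded below whenever $\phi$ is bounded below on $z\ge0$, and Theorem 3.1(b) applies.

(b) For $\theta=0$, (3.4) means $e^{k+1}=Ne^k$ with $N=I-P^{-1}J$. If $\omega\le\nu$, take $n=1$, $M=-\omega$ and $D=1$. Then $P=1$, $J=2$ and $N=-1$.

Otherwise $\nu<\omega<\nu L-1$. Choose a symmetric $2\times2$ matrix $M=(m_{ij})$ with eigenvalues $-\nu$ and $L$ and with
$$m_{11}=(\nu L-1)/\omega-1\in(0,L).$$
For $D=\operatorname{diag}(-1,1)$ we have $J=2\begin{pmatrix}m_{11}&0\\ m_{12}&1\end{pmatrix}$, and
$$\det(P-J)-\det P=-2(1+\omega+\omega m_{11}+\det M)=0,$$
$$\det J=4m_{11}>0,\qquad \det(2P-J)=4(1+\omega)(m_{22}+\omega)>0.$$
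As $P$ is positive definite, these give $\det N=1$ and $\det(I\pm N)>0$, so $|\operatorname{tr}N|<2$. Hence $N$ has two nonreal eigenvalues of modulus one. In both cases Lemma 3.3 applies to any nonzero orbit of $N$. ∎

## 4 Numerical illustrations

The numbers below are evaluations of the formulas in Section 3, with $\Omega=\omega I$.

**Example 4.1.** Let $A$ be symmetric with extreme eigenvalues $2$ and $1000$, and let $\|B\|=1$. The upper bounds on $\theta$, rounded to three decimals, are as follows.

| $\omega$ | Theorem 2.1 | Corollary 3.1 | Theorem 3.3 | Theorem 3.2 ($B$ diagonal) |
|---|---|---|---|---|
| 0 | 0.001 | 0.333 | 0.333 | 0.333 |
| 1 | 0.001 | 0.200 | 0.707 | 0.849 |
| 5 | 0.001 | 0.077 | 0.826 | 0.986 |

**Example 4.2.** Consider the AVE with
$$A=\begin{pmatrix}2&3/2\\3/2&2\end{pmatrix},\qquad b=\begin{pmatrix}15\\15\end{pmatrix}.$$
Checking the four orthants shows that its solutions are $(6,6)^\top$, $(30,-10)^\top$ and $(-10,30)^\top$. Since $\lambda_{\min}(A)=\frac12$, the assumptions of [1, 12] fail. No contraction condition can hold for any $\Omega$, because the solution is not unique.

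The function $x^\top Ax-x^\top|x|$ is at least $\|x\|^2$ when $x_1x_2\ge0$. For $x_1>0>x_2$ it equals the positive definite form $x_1^2+3x_1x_2+3x_2^2$, and the remaining orthant is symmetric. So the potential (3.9) is bounded below.

By Theorem 3.2, every IMN sequence converges R-linearly if $\omega=1$ and $\theta\le0.73$, or if $\omega=3$ and $\theta\le0.95$. The same tolerances are valid for the direct sum of $n/2$ copies, which has $3^{n/2}$ isolated solutions. In particular, $\mathcal C(\theta)$ is strictly weaker than (2.2).

## 5 Conclusions

The norm condition of [14] can be replaced by the weaker condition $\mathcal C(\theta)$ without changing the algorithm. Under it, bounded IMN sequences converge R-linearly, and inexactness does not affect global convergence, even when the solution set is disconnected. The criterion yields the exact tolerance thresholds $\theta_{\rm d}$ and $\theta_{\rm g}$ and the exact shift threshold $\omega_*$.

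These thresholds are sharp over the stated classes, and an individual problem or starting point may behave better. For instance, the indefinite LCP runs reported in [14] use shifts below $\omega_*$ and are not explained by Theorem 3.4. The largest possible $\bar\theta$ in that theorem remains to be determined.
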